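# CURVILINEAR PATHS AND THE COMPLEXITY OF FOLLOWING THE STEEPEST DESCENT CURVE OF A CONVEX FUNCTION WITH SECOND AND HIGHER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be convex with an $L$-Lipschitz derivative of order $p\ge2$, and let its gradient at the starting point have norm at most $G$. We determine how accurately a deterministic method can compute the steepest descent curve on a time interval $[0,T]$ from $N$ evaluations of $f$ and its first $p$ derivatives. With $\kappa=LG^{p-1}T^p$, the least worst-case error over all dimensions is
$$GT\,\min\Big\{1,\ \min\{\kappa N^{-p},N^{-1}\}+\kappa N^{-(3p+1)/2}\Big\},$$
up to factors depending only on $p$. No bound on the Hessian is assumed. The formula has three regimes. A trust region method along the gradient path is optimal in the first. A method combining optimal path steps with extrapolation is optimal in the other two. When $\kappa$ exceeds a constant multiple of $N^{(3p-1)/2}$, the lower bound also holds for randomized methods.

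*Key words:* Curvilinear paths, Trust region methods, Gradient flow, Evaluation complexity, Lower bounds.

## 1. Introduction

A curvilinear trust region method takes its step on a curve determined by the local model. Bulteau and Vial [4] studied two such curves, the optimal path and the gradient path. Zhu [19] combined both with nonmonotonic back tracking and stated the same convergence results for each. Both paths imitate the steepest descent curve
$$X'(t)=-\nabla f(X(t)),\qquad X(0)=x_0. \tag{1.1}$$
The gradient path solves (1.1) for the model, and the optimal path consists of the implicit Euler steps for the model. Convergence theorems do not say how well either path follows (1.1), which one should be preferred, or whether the same derivatives could be used better. These questions matter because the curve decides which minimizer is selected and what early stopping produces. For a discretized parabolic equation, the curve is itself the solution sought.

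Two theories give partial answers. The first concerns initial value problems. If the right-hand side has $p$ bounded derivatives, the least error with $N$ evaluations has order $N^{-p}$ (Kacewicz [12]). The constants there depend on the Lipschitz constant of the right-hand side, so stiffness is not accounted for. For convex $f$, Rulla [18] and Nochetto, Savaré and Verdi [17] showed that the implicit Euler method has first order accuracy regardless of stiffness, but each of its steps is an exact minimization. Explicit stabilized methods avoid such minimizations, and are analysed in [7] for quadratics and their perturbations. Momentum methods are known to approximate (1.1) as the step size tends to zero [13].

The second theory concerns minimization. Suppose $f$ is convex, its $p$-th derivative is $L$-Lipschitz, and a minimizer lies within distance $R$. Then the number of evaluations needed for an objective error $\delta$ has order $(LR^{p+1}/\delta)^{2/(3p+1)}$. The lower bound is due to Arjevani, Shamir and Shiff [2]. The upper bound is due to Kovalev and Gasnikov [14] and Carmon et al. [6], following Monteiro and Svaiter [15]. These results do not keep the iterates near the curve (1.1).

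The purpose of this paper is to determine the cost of computing the curve itself. Fix $p\ge2$. An *evaluation* at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. A *method* knows $L,G,T$, chooses at most $N\ge1$ evaluation points by measurable adaptive rules, and returns a curve $U$. Other work is not counted. Its error is $\sup_{0\le t\le T}\|U(t)-X(t)\|$, in the Euclidean norm.

Let $E_N$ be the least worst-case error of a deterministic method. The worst case is taken over all dimensions and all convex $f$ with $L$-Lipschitz $p$-th derivative and $\|\nabla f(x_0)\|\le G$. We prove that
$$E_N\asymp GT\,\min\Big\{1,\ \min\{\kappa N^{-p},N^{-1}\}+\kappa N^{-(3p+1)/2}\Big\},\qquad \kappa=LG^{p-1}T^p. \tag{1.2}$$
The constants in $\asymp$, and those written $c_p$ or $C_p$, are positive and depend only on $p$.

For $p=2$ and small $\epsilon$, the cost of an error $\epsilon GT$ is therefore as follows.

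| Range | Order of the number of evaluations | Attained by |
|---|---|---|
| $\epsilon\le\kappa\le\epsilon^{-1}$ | $(\kappa/\epsilon)^{1/2}$ | gradient path |
| $\epsilon^{-1}\le\kappa\le\epsilon^{-5/2}$ | $1/\epsilon$ | optimal path with extrapolation |
| $\kappa\ge\epsilon^{-5/2}$ | $(\kappa/\epsilon)^{2/7}$ | the same, with averaged gradients |

Throughout the middle range the cost does not depend on the Lipschitz constant of the Hessian. In the last range, applying an optimal minimization method separately to each implicit Euler step gives a bound of about $\kappa^{2/7}\epsilon^{-3/7}$. This is larger than the true cost by a power of $1/\epsilon$.

Section 2 describes the two paths and their properties, and Section 3 states the algorithms. Section 4 proves their error bounds. Section 5 gives a bound in terms of the distance to a minimizer, and a backward error result for nonconvex functions. Section 6 proves the lower bounds and completes the proof of (1.2).

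## 2. Curvilinear Paths

We use the following assumptions, with $L,G>0$.

**Assumption A1.** $f:\mathbb R^n\to\mathbb R$ is $p$ times differentiable, $p\ge2$, and $\nabla^pf$ is $L$-Lipschitz in the operator norm.

**Assumption A2.** $f$ is convex and $\|\nabla f(x_0)\|\le G$.

Let $q_x$ be the Taylor polynomial of $f$ of degree $p$ at $x$. By A1,
$$\|\nabla f(y)-\nabla q_x(y)\|\le \frac{L}{p!}\|y-x\|^p. \tag{2.1}$$
Under A1 and A2, equation (1.1) has a unique solution on $[0,\infty)$. We write $\xi(t)=\nabla f(X(t))$. It is classical [3] that $\|\xi(t)\|$ is nonincreasing and $\frac{d}{dt}f(X)=-\|\xi\|^2$. In particular, the constant curve $U\equiv x_0$ has error at most $GT$.

### 2.1. Optimal path

Given $c,v\in\mathbb R^n$ and $\lambda>0$, put
$$\Phi(y)=\lambda\big(f(y)-v^Ty\big)+\tfrac12\|y-c\|^2 .$$
Let $\Phi_z$ be the model obtained by replacing $f$ with $q_z$. A *trust region step* of radius $\Delta$ from $z$ is a point $z^+$ with $\|z^+-z\|\le\Delta$ and
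$$\nabla\Phi_z(z^+)+\mu(z^+-z)=0,\qquad \mu\ge0,\qquad \mu(\Delta-\|z^+-z\|)=0. \tag{2.2}$$
Any minimizer of $\Phi_z$ over the ball qualifies. For $p=2$ and convex $f$,
$$z^+=z-\big(\lambda\nabla^2f(z)+(1+\mu)I\big)^{-1}\nabla\Phi(z),$$
which is a point on the optimal path of $\Phi$.

The procedure $\mathrm{OP}(c,v,\lambda,\Delta)$ starts at $c$ and repeats such steps until one has $\mu=0$. It returns the end point $y$ of that step, together with $\nabla f(y)$.

### 2.2. Gradient path

The gradient path at $x$ is the solution of $\Gamma'=-\nabla q_x(x+\Gamma)$, $\Gamma(0)=0$. For $p=2$, let $\phi_i$ and $u^i$ be the eigenvalues and orthonormal eigenvectors of $\nabla^2f(x)$. Then
$$\Gamma(t)=\sum_{i=1}^n\frac{e^{-\phi_it}-1}{\phi_i}\,\big(\nabla f(x)^Tu^i\big)u^i,$$
where the quotient means $-t$ if $\phi_i=0$. This is the path of [4, 19], known also as the exponential Rosenbrock–Euler step [11].

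### 2.3. Properties of the paths

The first lemma counts optimal path steps by distances, so the size of the Hessian does not enter. A similar decrease of squared distances is known for exact minimization over balls [9].

**Lemma 2.1.** *Assume A1, A2 and $\lambda L\Delta^{p-1}\le\frac12$. Let $z_*$ minimize $\Phi$. Then $\mathrm{OP}(c,v,\lambda,\Delta)$ uses at most $2+2\|c-z_*\|^2/\Delta^2$ evaluations, and its output satisfies $\|\nabla\Phi(y)\|\le\Delta/4$.*

*Proof.* By (2.1) and (2.2), every step satisfies
$$\|\nabla\Phi(z^+)-\mu(z-z^+)\|\le\Delta/4 .$$
For $\mu=0$ this is the last assertion.

Suppose $\mu>0$, so that $\|z^+-z\|=\Delta$. Put $d=\|z-z_*\|$ and $d_+=\|z^+-z_*\|$. Since $\Phi$ is 1-strongly convex,
$$\mu(z-z^+)^T(z^+-z_*)\ge d_+(d_+-\Delta/4).$$
If $d_+\ge\Delta/4$, it follows that $d^2\ge d_+^2+\Delta^2$. If $d_+<\Delta/4$, then $d>3\Delta/4$. In both cases $d^2-d_+^2\ge\Delta^2/2$. Hence at most $2\|c-z_*\|^2/\Delta^2$ steps have $\mu>0$. The last step and $\nabla f(y)$ cost two more evaluations. ∎

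**Lemma 2.2.** *Assume A1. Let $U$ be continuous and piecewise $C^1$, with $U(0)=x_0$ and $\|U'+\nabla f(U)\|\le\eta$. Then*
$$\frac{d}{dt}f(U)\le-\|U'\|\,(\|U'\|-\eta). \tag{2.3}$$
*If A2 also holds, then $\|U(t)-X(t)\|\le\eta t$, and the length of $U$ on $[0,t]$ is at most $(G+\eta)t$.*

*Proof.* Inequality (2.3) follows from $\nabla f(U)^TU'=(U'+\nabla f(U))^TU'-\|U'\|^2$. Under A2, monotonicity of $\nabla f$ gives $\frac12\frac d{dt}\|U-X\|^2\le\eta\|U-X\|$, which proves the error bound. If $\ell$ is the length, then (2.3) and convexity give
$$\frac{\ell^2}{t}\le\int_0^t\|U'\|^2\le f(x_0)-f(U(t))+\eta\ell\le(G+\eta)\ell. \qquad∎$$

For the second algorithm the residual $U'+\nabla f(U)$ need not be small. We use instead the Fenchel gap
$$D(y,v)=f(y)+f^*(v)-v^Ty\ \ge0,$$
where $f^*$ is the convex conjugate. It is convex in $v$ and vanishes for $v=\nabla f(y)$.

The next estimate is in the spirit of [17]. Its special feature is that the gap is measured at an auxiliary point $Y$. The displacement of $Y$ is charged quadratically, with no smoothness constant.

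**Lemma 2.3.** *Assume A1 and A2. Let a curve $U$ have derivative $-v$ at time $t$, with $f^*(v)<\infty$. Then, for every $a>0$ and $Y\in\mathbb R^n$,*
$$\frac{d}{dt}\|U-X\|^2\le 2D(Y,v)+\frac{\|Y-U+av\|^2}{a}+a\big(\|\xi(t)\|^2-\|\xi(t+a)\|^2\big). \tag{2.4}$$

*Proof.* Write $\xi=\xi(t)$, $X^+=X(t+a)$, $b=Y-U+av$ and $\bar b=X^+-X+a\xi$. By the definition of $D$,
$$D(Y,v)+D(X^+,\xi)+(Y-X^+)^T(v-\xi)=D(Y,\xi)+D(X^+,v)\ge0 .$$
Substituting $Y-X^+=U-X-a(v-\xi)+b-\bar b$, we obtain
$$\begin{aligned}-(U-X)^T(v-\xi)&\le D(Y,v)+D(X^+,\xi)-a\|v-\xi\|^2+(b-\bar b)^T(v-\xi)\\&\le D(Y,v)+\frac{\|b\|^2}{2a}+D(X^+,\xi)+\frac{\|\bar b\|^2}{2a}.\end{aligned}$$
The left side is $\frac12\frac d{dt}\|U-X\|^2$. The last two terms add up to
$$f(X^+)-f(X)+\frac{\|X^+-X\|^2}{2a}+\frac a2\|\xi\|^2\le-\frac12\int_t^{t+a}\|\xi(s)\|^2ds+\frac a2\|\xi\|^2,$$
where we used the Cauchy–Schwarz inequality. Since $\|\xi(s)\|$ is nonincreasing, (2.4) follows. ∎

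## 3. Algorithms

### Algorithm I (gradient path)

**Initialization step.** Choose a radius $\Delta>0$. Set $t_0=0$ and $k=0$.

**Main step.**

1. Evaluate $q_{x_k}$ and form the gradient path $\Gamma_k$ at $x_k$.
2. Put $U(t)=x_k+\Gamma_k(t-t_k)$ up to the first time $t_{k+1}$ at which $\|U-x_k\|=\Delta$ or $t=T$.
3. If $t_{k+1}=T$, stop. Otherwise set $x_{k+1}=U(t_{k+1})$, increase $k$ by one and go to step 1.

### Algorithm II (optimal path with extrapolation)

**Initialization step.** Choose $m_1>0$, $\sigma>0$ and $\alpha\in[0,\frac12]$. Set $u_0=y_0=x_0$, $v_0=\nabla f(x_0)$, $t_0=0$ and $k=1$.

**Main step.**

1. Set
$$\theta_k=\min\big\{1,(2Lm_k\sigma^{p-1})^{-1/(p+1)}\big\},\quad h_k=\theta_km_k,\quad\lambda_k=\theta_kh_k,\quad\Delta_k=\theta_k\sigma .$$
2. Extrapolate to $c_k=u_{k-1}-h_kv_{k-1}$.
3. Obtain $y_k$ and $g_k=\nabla f(y_k)$ from $\mathrm{OP}(c_k,v_{k-1},\lambda_k,\Delta_k)$.
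4. Set
$$v_k=(1-\theta_k)v_{k-1}+\theta_kg_k,\quad u_k=u_{k-1}-h_kv_k,\quad t_k=t_{k-1}+h_k,\quad m_{k+1}=m_k+\alpha h_k .$$
5. If $t_k\ge T$, set $K=k$ and return the piecewise linear curve with $U(t_j)=u_j$. Otherwise increase $k$ by one and go to step 1.

**Remark 1.** Step 1 gives $\lambda_kL\Delta_k^{p-1}\le\frac12$, so Lemma 2.1 applies. Since $m_k\le m_{k+1}\le\frac32m_k$, we also have
$$h_k\le m_k,\qquad h_k\le h_{k+1},\qquad\theta_k\le\tfrac32\theta_{k+1}. \tag{3.1}$$

**Remark 2.** For $\theta_k=1$, Algorithm II is an inexact implicit Euler method. For $\theta_k<1$ it discretizes $mu''+u'+\nabla f(u)=0$ with a small mass $m$. No decrease of $f$ is imposed. Correcting an inexact proximal step with the true gradient follows [15]. Fixing the proximal parameters in advance and bounding only the total inner work follows [14].

## 4. Convergence Analysis

Throughout this section A1 and A2 hold.

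**Theorem 4.1.** *Let $3^p\kappa N^{-p}/p!\le1$. Algorithm I with $\Delta=3GT/N$ uses at most $N$ evaluations, and its error is at most $(3^p/p!)\,\kappa N^{-p}GT$.*

*Proof.* By (2.1), Lemma 2.2 applies with $\eta=L\Delta^p/p!=(3^p/p!)\kappa N^{-p}G\le G$. So the error is at most $\eta T$ and the length is at most $2GT$. Each step that reaches the boundary has length at least $\Delta$. There are therefore at most $\lfloor2N/3\rfloor\le N-1$ such steps. ∎

We turn to Algorithm II. For the analysis only, we carry out one further iteration, with index $K+1$. Put $w_k=v_k-v_{k-1}$ and $\delta_k=D(y_k,v_{k-1})$. These gaps are finite, because each $v_k$ is a convex combination of gradients. Define
$$S=\sum_{k=1}^{K+1}\Big(h_k\delta_k+\tfrac12m_k^2\|w_k\|^2\Big),\qquad V=\sum_{k=1}^Km_kh_k\|v_k\|^2 .$$
Let $a(t)=t_{k+1}-t$ for $t_{k-1}\le t<t_k$, and put
$$Q=\int_0^{t_K}a(t)\big(\|\xi(t)\|^2-\|\xi(t+a(t))\|^2\big)\,dt .$$
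The next lemma shows that $S$ controls both the error and the work.

**Lemma 4.2.** *Algorithm II uses at most $1+3K+8S/\sigma^2$ evaluations. Moreover,*
$$\max_{0\le t\le t_K}\|U(t)-X(t)\|^2\le4S+2K\sigma^2+Q, \tag{4.1}$$
$$S\le m_1^2G^2+3\alpha V+2(K+1)\sigma^2. \tag{4.2}$$

*Proof.* Put $r_k=\lambda_k(g_k-v_{k-1})+y_k-c_k$ and $r_0=0$. Lemma 2.1 gives $\|r_k\|\le\Delta_k/4$. Since $\lambda_k(g_k-v_{k-1})=h_kw_k$,
$$y_k=c_k-h_kw_k+r_k=u_k+r_k. \tag{4.3}$$
With $d_k=r_k-r_{k-1}$, it follows from (3.1) that
$$y_k-y_{k-1}=d_k-h_kv_k,\qquad\|d_k\|\le\theta_k\sigma. \tag{4.4}$$

*The work.* By strong convexity, the minimizer of the $k$-th function $\Phi$ is within $\|r_k\|$ of $y_k$. By (4.3), it is within $h_k\|w_k\|+\Delta_k/2$ of $c_k$. Lemma 2.1 therefore bounds the cost of iteration $k$ by $3+4m_k^2\|w_k\|^2/\sigma^2$. Sum over $k$ and add the evaluation at $x_0$.

*The error.* On $(t_{k-1},t_k)$ apply Lemma 2.3 with $v=v_k$, $Y=y_{k+1}$ and $a=a(t)$. Then $U-av=c_{k+1}$ and $a\ge h_{k+1}\ge h_k$. The integral of the first two terms of (2.4) over this interval is at most
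$$2h_{k+1}\delta_{k+1}+\|y_{k+1}-c_{k+1}\|^2\le2h_{k+1}\delta_{k+1}+2m_{k+1}^2\|w_{k+1}\|^2+2\sigma^2 .$$
All terms on the right of (2.4) are nonnegative, so summation gives (4.1).

*The bound on $S$.* Put $B_k=(g_k-v_{k-1})^T(y_k-y_{k-1})$. We have $g_k-v_{k-1}=w_k/\theta_k$ and
$$-2w_k^Tv_k=\|v_{k-1}\|^2-\|v_k\|^2-\|w_k\|^2 .$$
Hence (4.4) gives
$$\begin{aligned}m_kB_k&\le-m_k^2w_k^Tv_k+m_k\|w_k\|\sigma\\&\le\tfrac12m_k^2\big(\|v_{k-1}\|^2-\|v_k\|^2\big)-\tfrac14m_k^2\|w_k\|^2+\sigma^2.\end{aligned} \tag{4.5}$$

Let $D_k=D(y_k,v_k)$, so that $D_0=0$. Convexity of $f$ gives
$$\delta_k=D_{k-1}+f(y_k)-f(y_{k-1})-v_{k-1}^T(y_k-y_{k-1})\le D_{k-1}+B_k .$$
Convexity of $D(y_k,\cdot)$ gives $D_k\le(1-\theta_k)\delta_k$, and thus $m_{k+1}D_k\le(m_k-\frac12h_k)\delta_k$. Consequently
$$\tfrac12h_k\delta_k+m_{k+1}D_k\le m_kD_{k-1}+m_kB_k. \tag{4.6}$$

Finally, $m_{k+1}^2-m_k^2\le3\alpha m_kh_k$. Summation by parts shows that, for $j\le K+1$,
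$$\sum_{k=1}^{j}m_k^2\big(\|v_{k-1}\|^2-\|v_k\|^2\big)\le m_1^2G^2+3\alpha V. \tag{4.7}$$
Summing (4.6) up to $K+1$ and using (4.5) and (4.7) proves (4.2). ∎

**Theorem 4.3.** *Let $0<\epsilon\le1$ and $M=(\kappa/\epsilon)^{2/(3p+1)}+1/\epsilon$. Run Algorithm II with*
$$m_1=\epsilon T,\qquad\alpha=0,\qquad\sigma=\epsilon GT/\sqrt M .$$
*It uses at most $82M$ evaluations, and its error is at most $7\epsilon GT$.*

*Proof.* All $h_k$ have a common value $h$. Since $\kappa/\epsilon\le M^{(3p+1)/2}$,
$$\frac Th=\max\Big\{\frac1\epsilon,\ \Big(\frac{2\kappa}{\epsilon}M^{-(p-1)/2}\Big)^{1/(p+1)}\Big\}\le2M .$$
Thus $K\le3M$ and $K+1\le4M$. By (4.2), $S\le9(\epsilon GT)^2=9M\sigma^2$. The number of evaluations is at most $1+9M+72M\le82M$.

Since $a(t)\le2h$ and $\|\xi\|$ is nonincreasing,
$$Q\le2h\int_0^{t_K}\big(\|\xi(t)\|^2-\|\xi(t+2h)\|^2\big)dt\le4h^2G^2\le4(\epsilon GT)^2 .$$
By (4.1), the squared error is at most $46(\epsilon GT)^2$. ∎

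## 5. Further Convergence Properties

Over long times, $GT$ can greatly exceed the distance to a minimizer. A growing mass allows that distance to replace $GT$.

**Assumption A3.** $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, where $R>0$.

**Theorem 5.1.** *Assume A1–A3. Let $0<\epsilon\le1/120$, $\tau=\min\{R/G,T\}$ and*
$$M=\Big(\frac{LTR^{p-1}}{\epsilon}\Big)^{2/(3p+1)}+\frac1\epsilon\ln\frac{3T}{\tau}.$$
*Algorithm II with $m_1=\epsilon\tau$, $\alpha=\epsilon$ and $\sigma=\epsilon R/\sqrt M$ uses at most $C_pM$ evaluations, and*
$$\max_{0\le t\le t_K}\|U(t)-X(t)\|\le C_p\epsilon R,\qquad\min_{1\le k\le K}f(y_k)-f(x_*)\le C_p\frac{R^2}{T}.$$

*Proof.* Normalize so that $x_*=0$ and $f(x_*)=0$. Then $f\ge0$, $f^*\ge0$ and $f(x_0)\le GR$. Note also that $m_1G\le\epsilon R$.

We first bound $K$. Put $s_k=\tau+t_k$. Then $m_k=\epsilon s_{k-1}$, $s_k=(1+\epsilon\theta_k)s_{k-1}$ and $s_K\le3T$. Since $\ln(s_k/s_{k-1})\ge\epsilon\theta_k/2$,
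$$K\le\frac2\epsilon\int_\tau^{3T}\Big(1+(2L\epsilon s\sigma^{p-1})^{1/(p+1)}\Big)\frac{ds}s\le C_pM .$$
In particular $K\sigma^2\le C_p\epsilon^2R^2$.

Next we bound $S$. Write $F_k=f(y_k)$. We have $v_k^Ty_k=F_k+f^*(v_k)-D_k\ge F_k-\delta_k$. By (4.3),
$$\|u_k\|^2-\|u_{k-1}\|^2=-2h_kv_k^T(y_k-r_k)-h_k^2\|v_k\|^2\le-2h_k(F_k-\delta_k)+\|r_k\|^2 .$$
Therefore
$$\sum_{k=1}^Kh_kF_k\le\tfrac12R^2+S+K\sigma^2. \tag{5.1}$$

Convexity and (4.4) give
$$F_k-F_{k-1}\le B_k+(v_k-w_k)^T(d_k-h_kv_k).$$
Since $\|d_k\|\le h_k\sigma/m_k$, Young's inequality bounds the last product by
$$h_k\Big(-\tfrac12\|v_k\|^2+\tfrac32\|w_k\|^2+\tfrac32\sigma^2/m_k^2\Big).$$
Multiply by $m_k$, and use (4.5) and $h_k\le m_k$. This gives
$$\tfrac12m_kh_k\|v_k\|^2\le m_k(F_{k-1}-F_k)+\tfrac12m_k^2\big(\|v_{k-1}\|^2-\|v_k\|^2\big)+2m_k^2\|w_k\|^2+3\sigma^2 .$$
Summing by parts and using (4.7), we get
$$\tfrac12V\le\epsilon R^2+\epsilon\sum_{k=1}^Kh_kF_k+\tfrac12(\epsilon^2R^2+3\epsilon V)+4S+3K\sigma^2 .$$
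With (5.1), this yields $V\le8\epsilon R^2+20S+16K\sigma^2$. Insert this in (4.2). Since $60\epsilon\le\frac12$,
$$S\le50\epsilon^2R^2+9K\sigma^2\le C_p\epsilon^2R^2 .$$
Lemma 4.2 now gives the number of evaluations, and (5.1) gives the bound on $\min_kF_k$.

It remains to bound $Q$. The derivative of $(\tau+t)f(X)+\frac12\|X\|^2$ is at most $-(\tau+t)\|\xi\|^2$. Hence $\psi(s)=\|\xi(s-\tau)\|^2$ satisfies $\int_\tau^\infty s\psi(s)\,ds\le\frac32R^2$. Also $a(t)\le3\epsilon(\tau+t)$. With $\nu=1+3\epsilon$,
$$\begin{aligned}Q&\le3\epsilon\int_\tau^\infty s\big(\psi(s)-\psi(\nu s)\big)ds\\&=3\epsilon\Big(\int_\tau^{\nu\tau}s\psi\,ds+(1-\nu^{-2})\int_{\nu\tau}^\infty s\psi\,ds\Big)\le39\epsilon^2R^2 .\end{aligned}$$
The error bound follows from (4.1). ∎

Fix $\epsilon$ and take $T=C_pR^2/\delta$. Algorithm II then reaches an objective error $\delta$ with
$$O\big((LR^{p+1}/\delta)^{2/(3p+1)}+\ln(2+GR/\delta)\big)$$
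evaluations. Up to the additive logarithm, this is the optimal order for minimization. Meanwhile its curve stays within $C_p\epsilon R$ of the steepest descent curve.

Without convexity, the gradient path still solves (1.1) with a small residual.

**Theorem 5.2.** *Assume A1, let $f$ be bounded below, and let $0<\eta\le\epsilon/4$. Run Algorithm I with $T=\infty$ and $\Delta=(p!\,\eta/L)^{1/p}$, and stop as soon as $\|\nabla q_{x_k}(U)\|\le\epsilon-\eta$. Then $\|U'+\nabla f(U)\|\le\eta$ along the curve, and $\|\nabla f\|\le\epsilon$ at its end. The number of evaluations is at most $1+2(f(x_0)-\inf f)/(\epsilon\Delta)$.*

*Proof.* The two gradient bounds follow from (2.1). Before the stop, $\|U'\|>\epsilon-\eta$. By (2.3), $f$ then decreases by at least $\epsilon/2$ per unit of length. So the algorithm stops in finite time, after a length of at most $2(f(x_0)-\inf f)/\epsilon$. Every step except the last has length at least $\Delta$. ∎

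For $\eta$ proportional to $\epsilon$, the count has order $\epsilon^{-(p+1)/p}$. This is the optimal dimension-free order for finding any point with $\|\nabla f\|\le\epsilon$ [5].

## 6. Lower Bounds

Replacing $f(x)$ by $f(x_0+GTx)/(G^2T)$ reduces the problem to
$$x_0=0,\qquad G=T=1,\qquad L=\kappa .$$
We use this normalization in the lemmas, and write points as $x=(s,y)$ with $s\in\mathbb R$.

The first bound uses the classical device of bumps placed between the evaluation points.

**Lemma 6.1.** *For every deterministic method with $N$ evaluations, there is a function on $\mathbb R^2$ satisfying A1 and A2 for which*
$$\|U(1)-X(1)\|\ge c_p\min\{\kappa N^{-p},N^{-1}\}.$$

*Proof.* Run the method on $f_0=\frac12(s-1)^2+\frac12y^2$, whose curve has $y\equiv0$. Put $\rho=1/(8N)$. Among the $2N$ strips $i\rho<s<(i+1)\rho$, $0\le i<2N$, choose $N$ that contain no evaluation point. Let $\mathcal I$ be their index set.

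Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$. Define
$$f_1=f_0-A\rho\sum_{i\in\mathcal I}\psi(s/\rho-i)\,\chi(y/\rho),\qquad A=c\min\{\rho,\kappa\rho^p\}.$$
The $k$-th derivative of $f_1-f_0$ has norm $O(A\rho^{1-k})$. For small $c=c(p)$, its derivatives of orders $1$, $2$ and $p+1$ are therefore bounded by $\rho$, $\frac12$ and $\kappa$, respectively. Thus $f_1$ satisfies A1 and A2. The method returns the same curve for $f_0$ and $f_1$.

On the curve of $f_1$, as long as $|y|\le\rho$,
$$y'=-y+A\sum_{i\in\mathcal I}\psi(s/\rho-i).$$
The forcing term lies in $[0,\rho]$, so $0\le y\le\rho$ at all times. Also $\frac12\le s'\le2$ while $0\le s\le\frac14$, so all strips are crossed by time $\frac12$. Hence
$$y(1)\ge e^{-1}AN\rho/2=A/(16e).$$
The error is at least half of this for one of the two functions. ∎

The second bound uses a smoothed maximum of functions of hidden directions. This technique goes back to Nemirovski and Yudin [16]; see [1, 8, 10] for smoothed and randomized versions. We need a smoothing whose constants do not depend on the number of pieces.

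Fix a real $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\int\varphi^2=1$. Below, $\zeta$ denotes a vector whose coordinates are independent with density $\varphi^2$.

**Lemma 6.2.** *If $g:\mathbb R^r\to\mathbb R$ is bounded and measurable, then $\bar g(z)=\mathbb E\,g(z+\zeta)$ is smooth and $\|\nabla^k\bar g\|\le C_k\sup|g|$. The constant $C_k$ is independent of $r$.*

*Proof.* Let $\Psi(z)=\prod_i\varphi(z_i)$ and let $e$ be a unit vector. By the Leibniz rule and the Cauchy–Schwarz inequality,
$$|\partial_e^k\bar g|\le\sup|g|\;\|\partial_e^k(\Psi^2)\|_{L^1}\le\sup|g|\sum_{j=0}^k\binom kj\|\partial_e^j\Psi\|_{L^2}\|\partial_e^{k-j}\Psi\|_{L^2}.$$
Plancherel's theorem gives $\|\partial_e^j\Psi\|_{L^2}^2=\mathbb E(\sum_ie_iZ_i)^{2j}$, where the $Z_i$ are independent with density $|\hat\varphi|^2$. They are symmetric and have all moments. By the inequalities of Khintchine and Jensen,
$$\mathbb E\Big(\sum_ie_iZ_i\Big)^{2j}\le C_j\,\mathbb E\Big(\sum_ie_i^2Z_i^2\Big)^j\le C_j\,\mathbb EZ_1^{2j}.$$
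Polarization gives the bound for mixed derivatives. ∎

In the next construction, the curve passes through $J$ short stages. Each stage deflects it in $P$ hidden directions, while an evaluation uncovers at most one direction.

**Lemma 6.3.** *There is a constant $\bar C_p$ with the following property. Let $J,P$ be positive integers with*
$$JP\ge2N,\qquad\kappa\ge\bar C_p(JP)^{(3p+1)/2}/J .$$
*For every randomized method with $N$ evaluations, there is a function satisfying A1–A3 with $R=2$ for which $\|U(1)-X(1)\|\ge1/(5000J)$ with probability at least $\frac12$.*

*Proof.* **Construction.** Put
$$\rho=\frac1{36J},\qquad s_i=6i\rho,\qquad\gamma=\frac{\rho^2}{4P},\qquad A=2\sqrt{P\rho}.$$
Let $b(s)$ equal $\frac12-s$ for $s\le0$, $\frac12(1-s)^2$ for $0\le s\le1$, and $0$ for $s\ge1$. It is convex and 1-Lipschitz. Let $\ell_i$ be its tangent at $s_i$. Then $b-\ell_i=\frac12(s-s_i)^2$ on $[0,1]$, and $b-\ell_i$ increases with $|s-s_i|$ on each side of $s_i$.

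Define
$$H(s,z_0,z)=\max\Big\{b(s),\ \ b(s)+z_0,\ \ \max_{1\le i\le J,\ 1\le j\le P}\big[\ell_i(s)+(2-j/P)\rho^2+z_{ij}\big]\Big\},$$
$$\bar H(s,z_0,z)=\mathbb E\,H\big(s+\rho\zeta_s,\ z_0+\gamma\zeta_0,\ (z_{ij}+\gamma\zeta_{ij})\big).$$
For orthonormal vectors $u_{ij}\in\mathbb R^d$ and $0<\beta\le\frac14$, let
$$f(s,y)=\bar H\big(s,\ \beta\sqrt{1+\|y\|^2}-1,\ (Au_{ij}^Ty)\big).$$
This function is convex, because $\bar H$ is convex and nondecreasing in $z_0$.

We call the entries of the maximum the base piece, the norm piece and the pieces $(i,j)$. The noise shifts $s$ by at most $\rho/2$. At a given shifted $s$, it changes the difference of two pieces by at most $\gamma$. If $|s-s_i|\ge3\rho$, then at the shifted argument
$$b-\ell_i>3\rho^2. \tag{6.1}$$
Near $(0,0)$ and $(2,0)$, therefore, only the base piece attains the maximum. Hence $\|\nabla f(0,0)\|\le1$, and $(2,0)$ is a minimizer.

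**Smoothness.** The directional derivatives of $H$ are bounded by $1$ along the unit $s$-direction, and by $\|\dot z\|$ along a direction $\dot z$ in the other variables. Apply Lemma 6.2 to these derivatives, in the scaled variables $(s/\rho,z_0/\gamma,z/\gamma)$.

First hold $z_0$ fixed. The derivative of $f$ of order $p+1$ in $s$ alone is at most $C_p\rho^{-p}$. If a derivative of order $p+1$ involves a $y$-direction, we take that direction first. Since $A/\gamma\ge1/\rho$, this gives the bound $C_pA(A/\gamma)^p$. Moreover,
$$A(A/\gamma)^p=2\cdot8^pP^{(3p+1)/2}\rho^{-(3p-1)/2}\ge\rho^{-p}.$$

Every remaining term of the chain rule contains a derivative of $\beta\sqrt{1+\|y\|^2}$. These terms are $O(\beta)$, uniformly in the point and in $d$. Fix $\beta$ so small that their sum is at most 1. Then
$$\|\nabla^{p+1}f\|\le\bar C_p(JP)^{(3p+1)/2}/J\le\kappa .$$

**The curve.** For $t\le1$ the curve stays in the unit ball, where the norm piece never attains the maximum. While $0\le s\le\frac14$, all pieces have slope in $[-1,-\frac12]$ with respect to $s$. So, before time 1, the curve spends a time of at least $\rho$ in each region $|s-s_i|\le\rho/2$.

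Let $\pi_{ij}(t)$ be the probability that piece $(i,j)$ attains the maximum at $X(t)$. Put $\omega_{ij}=-Au_{ij}^Ty$. Then
$$\omega_{ij}(0)=0,\qquad\omega_{ij}'=A^2\pi_{ij}\ge0 .$$
When $\omega_{ij}>2\rho^2+\gamma$, piece $(i,j)$ lies below the base piece and $\pi_{ij}=0$. Hence $\omega_{ij}\le3\rho^2$ for $t\le1$.

We claim that
$$\omega_{ij}(1)\ge\rho^2/4\qquad\text{for all }i,j. \tag{6.2}$$
Suppose this fails for some $(i,j)$, and consider the times at which $|s-s_i|\le\rho/2$. At the shifted $s$, before the other noise is added, piece $(i,j)$ exceeds the base piece by more than
$$\rho^2-\rho^2/2-\rho^2/4\ge\gamma .$$
By (6.1), the pieces of other stages lie below the base piece. Thus $\sum_{l}\pi_{il}=1$ at these times, and so $\sum_l\omega_{il}(1)\ge A^2\rho=4P\rho^2$. This contradicts $\omega_{il}\le3\rho^2$ and proves (6.2).

**The information.** Choose $(u_{ij})$ as a uniformly random orthonormal frame, and fix the random choices of the method. We may assume $\|U(1)\|\le1$, since projection onto the unit ball does not increase the error.

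Consider the following simulated run. Initially all pieces $(i,j)$ are hidden. At an evaluation point $(s,y)$, at most one $i$ satisfies $|s-s_i|<3\rho$. If there is such an $i$, reveal the hidden piece $(i,j)$ with the least $j$, if any remains. Then answer with the derivatives of the function obtained by deleting from $H$ all pieces that are still hidden.

Put $\eta=\beta\gamma/(4A)$. Call the run *good* if, at each evaluation point and at $U(1)$,
$$|u_{ij}^Ty|\le\eta\|y\|$$
for all pieces that were hidden when that point was chosen. Given the past, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality, the run fails to be good with probability at most
$$\frac{(N+1)JP}{\eta^2(d-N)} .$$
Choose $d$ so that this is at most $\frac12$.

In a good run, each deleted piece lies strictly below a retained piece at the evaluation point, for every value of the noise. There are three cases.

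1. If $\|y\|>4/\beta$, the norm piece exceeds each hidden piece by at least $\beta\|y\|/2-1-2\rho^2>\gamma$.
2. If $\|y\|\le4/\beta$ and $|s-s_i|\ge3\rho$, the hidden pieces of stage $i$ have $A|u_{ij}^Ty|\le\gamma$. By (6.1), the base piece exceeds them by more than $\rho^2-\gamma>\gamma$.
3. If $\|y\|\le4/\beta$ and $|s-s_i|<3\rho$, the piece just revealed exceeds each later piece of stage $i$ by at least $\rho^2/P-2\gamma=2\gamma$.

So the simulated function equals $f$ near each evaluation point, and a good run coincides with the true run.

At its end, at least $JP-N\ge JP/2$ pieces are hidden. In each hidden direction, $U(1)$ has a component of size at most $\eta\le\rho^2/(8A)$. By (6.2), the component of $X(1)$ has size at least $\rho^2/(4A)$. Therefore
$$\|U(1)-X(1)\|\ge\sqrt{\frac{JP}2}\,\frac{\rho^2}{8A}=\frac{\rho}{96\sqrt2}\ge\frac1{5000J}.$$
Averaging over the random choices of the method yields one fixed frame for which this holds with probability at least $\frac12$. ∎

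We can now prove the main result.

**Theorem 6.4.** *Let $p\ge2$, $L,G,T>0$ and $\kappa=LG^{p-1}T^p$. On the class of functions satisfying A1 and A2 in arbitrary dimension, the least deterministic error $E_N$ satisfies (1.2) for every $N\ge1$.*

*Moreover, there is a constant $C_p'$ such that, if $\kappa\ge C_p'N^{(3p-1)/2}$, every randomized method with $N$ evaluations satisfies*
$$\|U(T)-X(T)\|\ge c_p\,GT\min\{1,\kappa N^{-(3p+1)/2}\}$$
*with probability at least $\frac12$ on some function of the class.*

*Proof.* Normalize $G=T=1$ and put $\varrho=\kappa N^{-(3p+1)/2}$.

*Upper bound.* The constant curve gives $E_N\le1$. Together with Theorem 4.1, this gives $E_N\le C_p\kappa N^{-p}$ for all $N$. Now take
$$\epsilon=\max\{164/N,\ 164^{(3p+1)/2}\varrho\}.$$
If $\epsilon\le1$, then $82M\le N$ in Theorem 4.3, and so $E_N\le7\epsilon$. If $\epsilon>1$, the same inequality is trivial. Hence
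$$E_N\le C_p\min\{1,\ \kappa N^{-p},\ N^{-1}+\varrho\},$$
which implies the upper bound in (1.2).

*Lower bound.* Put $C_p'=3^{(3p+1)/2}\bar C_p$. Suppose first that $\kappa\ge C_p'N^{(3p-1)/2}$. Take $J=\lceil C_p'/\varrho\rceil\le N$ and $P=\lceil2N/J\rceil$. Then $2N\le JP\le3N$, and Lemma 6.3 applies. It gives an error of at least $c_p\min\{1,\varrho\}$, which proves the randomized assertion. Together with Lemma 6.1, it also proves the lower bound in (1.2) in this case.

If $\kappa<C_p'N^{(3p-1)/2}$, then $\varrho\le\min\{\kappa N^{-p},C_p'/N\}$, and Lemma 6.1 alone suffices. ∎

**Remark 3.** Convexity cannot be dropped from Theorem 6.4. In Lemma 6.1, replace $\frac12y^2$ by $-\frac12\Lambda y^2$ with $\Lambda\ge2$. This changes neither $L$ nor $G$. The curve of $f_1$ then satisfies $y(\frac12)\ge A/16$ and $y'\ge\Lambda y/2$, while that of $f_0$ still has $y\equiv0$. The error is thus at least $Ae^{\Lambda/4}/32$, which is unbounded in $\Lambda$.

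**Remark 4.** Two questions are not settled here. One is the least error of randomized methods when $\kappa<C_p'N^{(3p-1)/2}$. The other is whether the logarithm in Theorem 5.1 is necessary.
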